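# Cost-efficient Tree Learning on Every Network: Tight Sample Bounds and the Multiplication Table

Claude

*Autonomous unpublished manuscript*

## Abstract

Jang, Song and Yi learn a tree model for $d$ networked nodes by minimizing KL divergence plus $\gamma$ times the communication cost of max-product inference. We determine the limits of this approach on every physical network of diameter $\Delta\ge 8$ with hop-count costs. As $\gamma$ varies, the worst-case number of optimal cost levels is $\Theta(d\Delta)$ for asynchronous inference. For synchronous inference it is
$$\Theta\left(\frac{d^2\Delta}{(\log d)^{\delta}(\log\log d)^{3/2}}\right),\qquad \delta=1-\frac{1+\log\log2}{\log 2}=0.086\ldots,$$
the number of distinct entries in a $d\times d\Delta$ multiplication table. We then find, up to logarithmic factors, how many samples are needed to identify the optimal level for a typical $\gamma$. For $\gamma$ of order $1/\Delta$, the answer is $d^2\Delta^4$ in the asynchronous case, already for binary data. It is $d^4\Delta^4$ in the synchronous case, over alphabets of size $O(\log d/\log\Delta)$. On a line network these numbers are $d^6$ and $d^8$. The lower bounds hold for all learners, and minimizing the empirical objective attains them.

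## 1 Introduction

Sensors that perform inference by message-passing pay for every hop that a message travels. Messages follow the edges of a graphical model, and these edges may join sensors that are far apart. A slightly less accurate model can therefore be much cheaper to use.

Jang, Song and Yi [1] turned this observation into a structure learning problem with a trade-off parameter $\gamma$. Under their asynchronous protocol, **ASYNC-MAP**, a tree is charged its total physical length. Under their synchronous protocol, **SYNC-MAP**, this length is multiplied by the diameter of the tree. For a fixed distribution and a fixed $\gamma$, they bound the error probability of their algorithms by a polynomial times $\exp(-nK(\gamma))$, where $n$ is the sample size. Their simulations show that some values of $\gamma$ are much harder than others.

In this paper, we ask how many hard values of $\gamma$ there can be, and whether a better algorithm or a random choice of $\gamma$ avoids them. Our contributions are as follows.

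(a) We count the worst-case number of optimal cost levels, within a constant factor, on every network of diameter at least 8. A synchronous cost is a product of two integers, so the multiplication table gives an upper bound. We construct one distribution for which a constant fraction of the distinct entries of the table are optimal in turn.

(b) For **ASYNC-MAP** with $\gamma$ of order $1/\Delta$, we show that every learner needs $\Omega(d^2\Delta^4)$ samples, even on average over $\gamma$. The algorithm **ASYNC-ALGO** of [1] meets this bound up to logarithms.

(c) For **SYNC-MAP**, we determine the corresponding sample size, up to logarithms, at every scale of $\gamma$ below a constant times $1/\Delta$. At the top scale it is larger than in (b) by a factor $d^2$. With fewer samples, every learner gets a constant fraction of the edges wrong with constant probability.

### 1.1 Related Work

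The closest work is [1]. It solves the asynchronous problem by a maximum weight spanning tree and studies the NP-hardness of the synchronous one. Its error analysis extends the large deviation analysis [3] of the Chow–Liu algorithm [2]. Its synchronous bound compares a greedy heuristic with the heuristic's own limit, whereas we compare with the true optimum.

Without costs, an Ising tree whose correlations are bounded away from 0 and 1 is recovered from $O(\log d)$ samples [4]. Any tree distribution over a fixed alphabet is learnt in KL divergence from nearly linearly many samples [6]; see also [5]. We borrow from [6] the idea of expressing the loss of an edge swap through conditional mutual informations.

Counting the optimal solutions along a parameter is classical; see the survey [9], and [10] for a statistical example. For spanning trees with $m$ candidate edges and real linear weights, Dey [7] proved an upper bound of $O(md^{1/3})$ and Eppstein [8] a lower bound of $\Omega(m\log d)$. As in Eppstein's packing argument, we let many nodes sweep through a common convex sequence of options. Those bounds do not fix the costs to be a given hop metric, and they do not cover a diameter factor. Lemma 2 below is an isolation argument of the kind used in [11]. The size of the multiplication table, a question of Erdős, was determined by Ford [12], whose theorem we use as a black box.

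## 2 Model and Preliminary

### 2.1 Model

***Physical graph.*** The network $G$ is connected, with $d$ nodes and diameter $\Delta\ge8$. The cost $c_{uv}$ of a pair is its hop distance in $G$. We assume that $d$ exceeds an absolute constant. Logarithms are natural, and $\lesssim,\gtrsim,\asymp$ hide absolute constants unless stated otherwise.

***Data distribution.*** Each node observes a symbol from an alphabet of size $q$. The joint law $P$ is a *tree distribution* if it factorizes over a spanning tree $T^*$ of the complete graph. Zero probabilities are allowed. We write $I_e$ for the mutual information between the ends of $e$, and $\hat I_e$ for its empirical value from $n$ i.i.d. samples.

***Objective.*** Let $L(T)$ be the least value of $D_{\rm KL}(P\|Q)$ over distributions $Q$ that factorize over $T$. By [2], it equals a constant minus $\sum_{e\in T}I_e$. With $C(T)=\sum_{e\in T}c_e$, the problem of [1] is to minimize
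$$F_\gamma(T)=L(T)+2\gamma S(T),\qquad S(T)=\begin{cases}C(T)&\text{for ASYNC-MAP},\\ \operatorname{diam}(T)\,C(T)&\text{for SYNC-MAP}.\end{cases}$$
The *empirical minimizer* solves the same problem for the empirical distribution, breaking ties arbitrarily. For **ASYNC-MAP** it is **ASYNC-ALGO**.

### 2.2 Goal: Identifying the Operating Point

The function $\gamma\mapsto\min_TF_\gamma(T)$ is concave and piecewise linear on $(0,\infty)$. Away from its *breakpoints*, all optimal trees have the same cost $S_\gamma(P)$, which is nonincreasing in $\gamma$. We call these costs the *operating points* of $P$.

A learner receives $G$, $\gamma$ and $n$ samples, and outputs a tree $\hat T$. For $\gamma$ uniform on $[\gamma_0,2\gamma_0]$, define
$$R_n=\inf_{\text{learner}}\ \sup_{\text{tree distribution }P}\ \mathbb P\big[S(\hat T)\ne S_\gamma(P)\big].$$
The probability is over $\gamma$, the samples and the learner. We write $R_n^{\rm A}$ and $R_n^{\rm S}$ for the two protocols.

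An optimal tree has the right cost, so lower bounds on $R_n$ also apply to recovering the optimal tree, which is the goal in [1]. We measure the cost because two trees of equal cost can be arbitrarily close to tied for all $\gamma$ at once.

### 2.3 Tools

Part (i) of the first lemma is Brualdi's exchange property [13].

**Lemma 1.** *Let $T,T'$ be spanning trees.*

*(i) There is a bijection $f:T\to T'$ such that $f(e)$ lies on the $T'$-path between the ends of $e$.*

*(ii) If $C(T)\neq C(T')$, there are $e\in T$ and $f\in T'$ with $c_e\ne c_f$ such that $T-e+f$ and $T'-f+e$ are spanning trees.*

*Proof.* The oriented incidence vectors of the two trees are bases of one space. Write $e=\sum_fM_{ef}f$ and $f=\sum_eM'_{fe}e$. A nonzero term of $\det M$ gives (i). Since $M'=M^{-1}$,
$$\sum_{e,f}M_{ef}M'_{fe}(c_e-c_f)=C(T)-C(T').$$
A nonzero term of this sum gives (ii). ∎

For a tree distribution, a *swap* replaces $f\in T^*$ by a pair $e\ne f$ whose $T^*$-path contains $f$. Its *loss* $I_f-I_e$ is nonnegative by data processing. Lemma 1(i) with $T'=T^*$ gives
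$$L(T)=\sum_{e\in T}\big(I_{f(e)}-I_e\big).\tag{1}$$

**Lemma 2.** *Let $T_\gamma$ be optimal at $\gamma$, and let $0<\varepsilon<\gamma$. If $F_\gamma(T)\le F_\gamma(T_\gamma)+\varepsilon$ and $S(T)\ne S(T_\gamma)$, then $[\gamma-\varepsilon,\gamma+\varepsilon]$ contains a breakpoint.*

*Proof.* Otherwise $T_\gamma$ is optimal on the whole interval. Costs are integers, so at one endpoint $T$ beats $T_\gamma$ by at least $2\varepsilon-\varepsilon>0$. ∎

***Two-point bound*** [14, Chapter 2]. If $D_{\rm KL}(P\|P')\le K/n$, the two error probabilities of any test between $P$ and $P'$ from $n$ samples sum to at least $e^{-K}/2$.

***Ford's theorem*** [12, Corollary 2 and Theorem 2]. Put $E(y)=(\log y)^\delta(\log\log y)^{3/2}$, with $\delta$ as in the abstract. Fix $a\in(0,1]$. For $y$ large in terms of $a$, and $x\ge y^2$,
$$\#\{s\in((1-a)x,x]:\ s\text{ has a divisor in }(y,(1+a)y]\}\asymp_a x/E(y).\tag{2}$$

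## 3 Number of Operating Points

### 3.1 Asynchronous MAP

**Theorem 1.** *On every $G$, each distribution has at most $d\Delta$ operating points for **ASYNC-MAP**, and some binary tree distribution has $\Omega(d\Delta)$.*

***Proof sketch.*** The full proof is in Appendix A.1. A root holds a random sign, and nodes at increasing distances from it hold increasingly noisy copies. Each of at least $d/2$ distant nodes chooses one copy to attach to. As $\gamma$ grows, these nodes move to closer copies, one node and one hop at a time.

### 3.2 Synchronous MAP

Put $r_0=\lceil24\log d/\log\Delta\rceil$ and $q_0=3(r_0+7)$. Then $q_0=O(\log d)$ always, and $q_0=O(1)$ on lines and on grids of fixed dimension.

**Theorem 2.** *On every $G$, each distribution has $O(d^2\Delta/E(d))$ operating points for **SYNC-MAP**. This order is attained by*

*(i) a tree distribution with $q=q_0$;*

*(ii) the empirical distribution of a set of binary samples;*

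*(iii) a binary tree distribution, if $\Delta$ is bounded (with constants depending on the bound).*

***Proof sketch.*** The full proof is in Appendix A.2. We build one gadget that changes the diameter $D$ without changing the length $C$, and another that changes $C$ without changing $D$. Their losses add. We tune them to $-A\log D$ and $-A\log C$, up to constants, so the objective becomes $-A\log(DC)+2\gamma DC$. This is a strictly convex function of the product alone. Hence every available product is optimal for some $\gamma$.

## 4 Estimation Error for Increasing Sample Size

Throughout this section, $\kappa>0$ is a small absolute constant and $0<\gamma_0\le\kappa/\Delta$. At the top scale $\gamma_0=\kappa/\Delta$, a message that crosses the network is priced at a constant amount of divergence.

### 4.1 Estimation Error for ASYNC-MAP

**Theorem 3.** *For every $G$, binary data and $n\ge1$,*
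$$\min\left\{1,\frac{d\Delta^2}{\sqrt n}\right\}\ \lesssim\ R^{\rm A}_n\ \lesssim\ \frac{d\Delta\log(nd)}{\gamma_0\sqrt n}.$$
*The upper bound is achieved by **ASYNC-ALGO**.*

At the top scale the two bounds differ only by $\log(nd)$. Thus the exponential decay in [1] becomes a decay like $n^{-1/2}$ in the worst case, even after averaging over $\gamma$.

On a line, the hard distributions at this scale are Ising stars with correlations bounded away from 0 and 1. Their data graph is recovered from $O(\log d)$ samples, while their cost-efficient tree needs $\Omega(d^6)$.

***Proof sketch.*** The full proof is in Appendix A.3. A perturbation that $n$ samples cannot detect moves a breakpoint by order $\gamma_0\Delta/\sqrt n$, and there are $\Omega(d\Delta)$ breakpoints. Conversely, **ASYNC-ALGO** errs only near a breakpoint.

### 4.2 Estimation Error for SYNC-MAP

Define
$$D_0=\min\{d,(\gamma_0\Delta)^{-1/2}\},\qquad n_0=\frac{d^4D_0^3\Delta^3}{\gamma_0}.$$

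**Theorem 4.** *For every $G$, $q\ge q_0$ and $n\ge 1$,*
$$\frac1{E(D_0)^4}\min\left\{1,\sqrt{\frac{n_0}n}\right\}\ \lesssim\ R_n^{\rm S}\ \lesssim\ (q\log q)^{3/2}\log(nd)\sqrt{\frac{n_0}{n}}.$$
*The upper bound holds for all $q\ge2$ and is achieved by the empirical minimizer. The lower bound also holds for the event that $\hat T$ differs from every optimal tree in $\Omega(d/E(D_0)^2)$ edges.*

We always have $E(D_0)^4=O((\log d)^{0.35})$. At the top scale, $E(D_0)$ is a constant and $n_0\asymp d^4\Delta^4$. The lower bound does not restrict running time, so it is an obstacle separate from NP-hardness.

***Proof sketch.*** The full proof is in Appendix A.4. Consecutive entries of the multiplication table usually have very different factors. The corresponding trees have nearly equal costs but differ in many edges. A slight rescaling of one gadget changes which of them wins.

## 5 Conclusion

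We determined the number of operating points of the trade-off in [1], and the sample size needed to identify one for a typical $\gamma$. Minimizing the empirical objective is optimal in this sense up to logarithms, and the synchronous protocol requires polynomially more samples.

Our results concern hop-count costs, and two cases remain open. The bounds of Theorem 3 do not match when $\gamma_0\ll1/\Delta$. For binary tree distributions, we do not know whether the lower bound of Theorem 4 holds, or whether that of Theorem 2 holds for unbounded $\Delta$.

## A Appendix

Every node is at distance at least $\Delta/2$ from one end of a fixed diametral path. Hence one end $o$ has at least $d/2$ *far* nodes, meaning nodes $v$ with $c_{ov}\ge\Delta/2$. The *level* of a node is its distance from $o$. For a far node $v$ and $i\le\Delta/2$, the nearest node of level $i$ is at distance exactly $c_{ov}-i$ from $v$.

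Two uniform signs with squared correlation $y$ have mutual information
$$\Phi(y)=\sum_{r\ge1}\frac{y^r}{2r(2r-1)}.$$
We have $\Phi'\ge1/2$ on $[0,1)$. On $[0,1/2]$ we also have $\Phi'\le1$ and $0\le\Phi''\le1/2$.

### A.1 Proof of Theorem 1

The upper bound holds because $C(T)$ is a positive integer below $d\Delta$.

**Step 1: The distribution.** Fix $\gamma_0\le\kappa/\Delta$, and put $h=\lfloor\Delta/8\rfloor\ge\Delta/16$ and $b=100\gamma_0\Delta$. Call the far nodes *clients*, and number them $1,\dots,m$. Define $1=\theta_0>\dots>\theta_{2h}$ by
$$\Phi(b\theta_{i-1})-\Phi(b\theta_i)=2\gamma_0\big(1+i/(4h)\big).$$
Then $0.02/\Delta\le\theta_{i-1}-\theta_i\le0.06/\Delta$. Consequently
$$10^{-3}\le1-\theta_i\le0.02\qquad(h\le i\le2h).\tag{3}$$

The root $o$ holds a uniform sign. We create the following copies of it by independent random flips.

- For each $h\le i\le2h$, one copy has squared correlation $\theta_i$ with the root. All nodes of level $i$ hold this same copy, and we call them *hubs*.
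- Client $v$ holds a copy with squared correlation $b_v=be^{v\omega}$, where $\omega=1/(40mh)$.
- Every remaining node holds its own copy with squared correlation $1/4$.

This is a binary tree distribution.

**Step 2: Optimal trees.** Let $\gamma\in[\gamma_0,2\gamma_0]$. Optimal trees are maximum spanning trees for the weights $I_e-2\gamma c_e$, and $2\gamma c_e\le b/25$.

Consider an edge $uv$ with $u,v\ne o$ that joins neither two hubs of one level nor a client and a hub. If neither end is a client, (3) shows that $I_{uv}$ is below both $I_{ou}$ and $I_{ov}$ by an absolute constant. Otherwise it is below both by at least $3b/8$. For small $\kappa$, the edge is therefore strictly lightest in the triangle $ouv$, and is never used.

Among the other edges, those inside a hub level are heaviest and those at clients are lightest. Kruskal's algorithm first spans each hub level by a shortest tree. It then joins each hub level, and each remaining non-client, to $o$ by one edge. The length of this part does not depend on $\gamma$, nor on the $\theta_i$ as long as (3) holds.

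Finally, each client $v$ attaches as a leaf to a level $i\in\{0\}\cup[h,2h]$ that maximizes
$$\Phi(b_v\theta_i)-2\gamma(c_{ov}-i).\tag{4}$$

**Step 3: Breakpoints.** For $1\le i\le2h$, define the thresholds
$$\gamma_{v,i}=\frac{\Phi(b_v\theta_{i-1})-\Phi(b_v\theta_i)}2=\frac12\int_{\theta_i}^{\theta_{i-1}}b_v\Phi'(b_v\theta)\,d\theta.$$
The logarithm of the integrand has derivative in $[1,3/2]$ with respect to $\log b_v$. Hence
$$0\le\frac{\gamma_{v,i}}{\gamma_0}-1-\frac i{4h}\le\frac{0.06}h,\qquad\gamma_{v+1,i}-\gamma_{v,i}\ge\gamma_0\omega.$$
So the thresholds lie in $[\gamma_0,1.6\gamma_0]$, increase with $i$, and are pairwise at least $\gamma_0\omega$ apart.

The increment of (4) from $i-1$ to $i$ is $2(\gamma-\gamma_{v,i})$. If $\gamma>\max_v\gamma_{v,h}$ is not a threshold, client $v$ therefore chooses level $\#\{i:\gamma_{v,i}<\gamma\}$, and
$$S_\gamma=\text{const}-\#\{(v,i):\gamma_{v,i}<\gamma\}.\tag{5}$$
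All $mh\gtrsim d\Delta$ thresholds with $i>h$ are breakpoints. ∎

### A.2 Proof of Theorem 2

Every cost is a product $Dc$ with $D\le d$ and $c\le d\Delta$. For $y=d/2^j\ge\sqrt d$, the products with $D\in(y,2y]$ number $O(yd\Delta/E(d))$ by (2). Those with $D\le2\sqrt d$ number $O(d^{3/2}\Delta)$. Summing over $j$ gives the upper bound.

For the lower bounds, fix $\gamma_0>0$, an integer $1\le h\le\Delta/8$, and a large integer $k\le d/1000$. Put $\nu=\lfloor d/(42k)\rfloor$, so that $\nu\ge3$ and $\nu\ge d/(84k)$.

**Step 1: The data tree.** The *hubs* are now the nodes of levels $1,\dots,h$. Among the nodes of higher level, take a maximal family of disjoint triples with pairwise distances at most 2. Let $V_0$ be its union.

Fix a breadth-first tree from $o$. A far node has level at least $4h\ge h+3$. By maximality, a far node outside $V_0$ has its parent or grandparent in $V_0$. Also, no node of level above $h$ has three children outside $V_0$. Hence $d/2\le(1+2+4)|V_0|$, and there are at least $d/42$ triples.

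Keep $k\nu$ of them. Distances within a triple are 1 or 2, so it can be labelled $(x,y,z)$ with $c_{xz}=c_{yz}$. The far nodes outside the kept triples are the *clients* $1,\dots,m$, and $m\ge3d/7$.

The tree $T^*$ has $\nu$ *legs*, each a path
$$o,\ x_1,y_1,z_1,\ \dots,\ x_k,y_k,z_k$$
through $k$ triples. Every other node is a leaf adjacent to $o$. Two kinds of swaps are *soft*:

- a *shortcut* replaces $y_tz_t$ by $x_tz_t$;
- a *move* replaces $ov$ by $uv$, for a client $v$ and a hub $u$.

All other swaps are *hard*. A tree obtained from $T^*$ by soft swaps is *admissible*. Shortcuts do not change $C$. The legs of an admissible tree have depths in $[2k,3k]$, and its diameter is the sum of the two largest depths.

**Step 2: Prescribed losses.** Put
$$C_1=C(T^*),\qquad C_j=C_1-(j-1)m,\qquad U=3kC_1,\qquad A=4\gamma_0U.$$
Note that $4hm\le C_1\le d\Delta$. For $1\le j\le h$ and $1\le v\le m$, let
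$$g^\circ_{j,v}=\log\frac{C_j-v+1}{C_j-v}=\sum_{r\ge1}\frac{v^r-(v-1)^r}{rC_j^r}.\tag{6}$$
We require a tree distribution on $T^*$ with the following properties, for some $0\le\eta\le U^{-2}$.

- **(P1)** The shortcut at position $t$ loses $\lambda_t=\frac A\nu\log\frac{2k+t}{2k+t-1}$.
- **(P2)** Moving $v$ to level $i$ loses $(1+\eta)A\sum_{j\le i}g_{j,v}$, where $0\le g_{j,v}\le g^\circ_{j,v}$ and $\sum_{j,v}(g^\circ_{j,v}-g_{j,v})\le U^{-4}$.
- **(P3)** Every hard swap loses at least $\rho$, where $\rho\ge10^4\gamma_0k^2\Delta$.

Let $\psi(c)$ be the least value of $\sum_v\sum_{j\le i_v}g_{j,v}$ over levels $0\le i_v\le h$ with $\sum_vi_v=C_1-c$. In lexicographic order, the numbers $g^\circ_{j,v}$ form the increasing sequence $\log\frac{s}{s-1}$ for $s=C_1,C_1-1,\dots$. Each initial segment corresponds to a choice of levels, and its sum telescopes. Therefore
$$\log(C_1/c)-U^{-4}\le\psi(c)\le\log(C_1/c).\tag{7}$$

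For integers $2k\le\ell\le3k$ and $C_1-mh\le c\le C_1$, define
$$\Lambda_\eta(\ell,c)=\log(3k/\ell)+(1+\eta)\psi(c).$$
Let $\mathcal S\subseteq[U/2,U]$ be the set of the products $\ell c$.

**Lemma 3.** *Assume (P1)–(P3), and let $\gamma\in[\gamma_0,2\gamma_0]$. Every optimal tree $T$ is admissible, its legs have a common depth $\ell$, and $(\ell,C(T))$ minimizes $A\Lambda_\eta(\ell,c)+4\gamma\ell c$. For each $s\in\mathcal S$, every optimal tree at $\gamma_s=\gamma_0U/s$ has cost $2s$.*

*Proof.* Suppose that the decomposition (1) of $T$ contains $w\ge1$ hard swaps. Undo them. The result is admissible, its loss is lower by at least $w\rho$, and its length is higher by at most $w\Delta$. Next apply all shortcuts in each leg that received a new edge, and call the result $T'$. This adds at most $wA/\nu$ to the loss.

If $w\le\nu-2$, the diameter of $T'$ is attained by two untouched legs, which also lie in $T$. So $\operatorname{diam}(T')\le\operatorname{diam}(T)$ and $S(T')\le S(T)+6kw\Delta$. Otherwise $w\ge\nu/2$, and $S(T')\le6kd\Delta\le12kd\Delta w/\nu$. In both cases, using $A\le12\gamma_0kd\Delta$,
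$$F_\gamma(T')-F_\gamma(T)\le w\big(-\rho+60\gamma_0kd\Delta/\nu\big)\le w\big(-\rho+5040\gamma_0k^2\Delta\big)<0.$$
Hence optimal trees are admissible.

The least loss of a leg of depth $\ell$ is $(A/\nu)\log(3k/\ell)$. Suppose that $T$ has leg depths $\ell_1\ge\ell_2\ge\cdots$. Compare it with the two trees that attach the clients as $T$ does and whose legs all have depth $\ell_1$, respectively $\ell_2$, with the cheapest shortcuts. Their average cost is $S(T)$. Since $\nu\ge3$, their average loss is strictly smaller than $L(T)$ unless all the $\ell_i$ are equal. Each client of an optimal tree uses a nearest node of its chosen level, so the first assertion follows.

By (7),
$$-U^{-4}\le\Lambda_\eta(\ell,c)-\log\frac U{\ell c}\le U^{-2}\log\frac43.$$
This interval is shorter than $U^{-2}/2$. Up to this error and a constant, the objective at $\gamma_s$ divided by $A$ is $s'/s-\log s'$, where $s'=\ell c$. That function is minimized at $s'=s$, and its second derivative is at least $U^{-2}$ on $(0,U]$. It is therefore larger by at least $U^{-2}/2$ at every other $s'\in\mathcal S$. ∎

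To count $\mathcal S$, suppose that $mh\ge2aC_1$, and apply (2) with $y=2k$ and $x=2kC_1$. Every integer counted there has a divisor in $[2k,3k]$ whose cofactor lies in $[(1-2a)C_1,C_1]$. Hence
$$|\mathcal S|\gtrsim_a U/E(k).\tag{8}$$

**Step 3: The distribution for (i).** Let $\gamma_0\le\kappa/\Delta$, $h=\lfloor\Delta/8\rfloor$ and $k=\lfloor D_0/1000\rfloor$. Then $k$ is large when $\kappa$ is small, and $\gamma_0k^2\Delta\le10^{-6}$. Also $U\asymp D_0d\Delta$, and (8) holds with $a=1/80$.

A *pattern* is a family of vertex-disjoint stars in $T^*$ with a *retention probability* for each leaf. Each centre holds a fresh uniform bit. Each leaf independently receives this bit with its retention probability. Every node without a bit holds a blank. Two nodes of one star with retentions $\alpha,\alpha'$ have mutual information $\alpha\alpha'\log2$, where a centre has retention 1. All other pairs are independent.

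We draw a pattern $J$ at random and give each node both $J$ and its symbol in that pattern. The resulting law $P_\eta$ factorizes over $T^*$, because each pattern does and agreement on $J$ can be imposed edge by edge. Each $I_e$ equals the entropy of $J$ plus the average of its values in the patterns. The patterns are as follows, where rows 3–6 range over all legs.

| Pattern | Probability | Stars (retentions in parentheses) |
|---|---|---|
| 1 | $1/8$ | centre $o$; all its non-client neighbours $(1/2)$ |
| 2 | $1/8$ | centre $o$; hubs $(1)$, clients $(1/2)$ |
| 3 | $1/8$ | edges $z_tx_{t+1}$ $(1)$ |
| 4 | $1/8$ | edges $x_ty_t$ $(1)$ |
| 5 | $1/8$ | centres $y_t$; leaves $x_t,z_t$ $(1)$ |
| 6 | $1/8$ | edges $y_tz_t$ $(8\lambda_t/\log2)$ |
| $6+r$, for $1\le r\le r_0$ | $(1+\eta)\pi_r$ | centre $o$; hubs of level $i$ $(\alpha_{r,i})$, clients $v$ $(\beta_{r,v})$ |
| $7+r_0$ | the remainder | none |

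Here, with $Z_r=\sum_{j\le h}C_j^{-r}$,
$$\alpha_{r,i}=1-\frac{\sum_{j\le i}C_j^{-r}}{Z_r},\qquad\beta_{r,v}=\frac{v^r-(v-1)^r}{m^r-(m-1)^r},\qquad\pi_r=\frac{AZ_r\big(m^r-(m-1)^r\big)}{r\log2}.$$
Since $C_j\ge(3h+1)m$, equation (6) gives
$$p:=\sum_r\pi_r\le\frac A{\log2}\sum_jg^\circ_{j,m}\le\frac A{2m}\le14\gamma_0k\Delta.\tag{9}$$
Also $\lambda_t\le A/(2k\nu)\le504\gamma_0k\Delta$. All probabilities are therefore valid, and the last pattern has probability at least $1/8$. The alphabet has size $q_0$.

A shortcut has nonzero loss only in pattern 6, which gives (P1).

A move has nonzero loss only in the patterns $6+r$. Its loss has the form in (P2), with $g_{j,v}$ the series (6) truncated at $r_0$. Summing over $v$ telescopes, so the total truncation error is
$$\sum_j\sum_{r>r_0}\frac{(m/C_j)^r}r\le(3h+1)^{-r_0}\le\Delta^{-r_0/2}\le d^{-12}\le U^{-4}.$$
This gives (P2).

A hard swap removes an edge from $o$ to a non-client, an edge from $o$ to a client, or an edge $z_tx_{t+1}$, $x_ty_t$ or $y_tz_t$. It loses at least $(\log2)/4$ within pattern 1, 2, 3, 4 or 5, respectively. No pattern contributes a negative loss. This gives (P3) with $\rho=(\log2)/32$.

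Now take $\gamma_0=1/(d^2\Delta)$, so that $D_0=d$. Lemma 3 and (8) prove (i).

**Step 4: Binary samples.** Let $I_{uv}$ be the mutual informations in (i). For small $\epsilon>0$, choose $\chi_{uv}$ with $\Phi(\chi_{uv}^2)=\epsilon I_{uv}$. Then $2^{-d}(1+\sum_{u<v}\chi_{uv}x_ux_v)$ is a distribution on $\{\pm1\}^d$. Its optimal trees at $\epsilon\gamma_s$ are the previous optimal trees at $\gamma_s$.

Trees of any other cost are strictly worse, so these operating points survive a small perturbation to rational probabilities. A rational distribution is the empirical distribution of a sample set. This proves (ii).

**Step 5: Binary trees.** Take $h=1$, $k=\lfloor d/1000\rfloor$, $\eta=0$ and $g=g^\circ$. Choose $\gamma_0$ so that $A=\epsilon^2$, and let $\epsilon\to0$ with $G$ fixed.

Use uniform signs on $T^*$ with independent flips along the edges, so that correlations multiply along paths. Give correlation $1-\epsilon$ to the edges $x_ty_t$ and to the edges from $o$ to hubs. Call the edges $y_tz_t$ and the edges from $o$ to clients *weak*. Give correlation $1/2$ to all remaining edges.

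If a weak edge has correlation $\beta\le 1/2$, its soft swap loses $\Phi(\beta^2)-\Phi((1-\epsilon)^2\beta^2)\asymp\epsilon\beta^2$. By continuity, we can meet (P1) and (P2) with $\beta^2=\Theta(\epsilon)$ on each weak edge.

A swap that removes a non-weak edge loses at least $\epsilon/8$. A hard swap that removes a weak edge multiplies its correlation by at most $1/2$, and so loses $\Omega(\epsilon)$. As $\gamma_0=O(\epsilon^2)$, (P3) holds for small $\epsilon$. Lemma 3 and (8), with $a=3/(14\Delta)$, prove (iii). ∎

### A.3 Proof of Theorem 3

***(i) Lower bound.*** We apply Assouad's method to the distribution of Appendix A.1. Let
$$\mathcal J=\{h+1,h+3,\dots\}\cap[1,2h],\qquad\tau=\min\{\omega/(300\Delta),n^{-1/2}\}.$$
For $\sigma\in\{0,1\}^{\mathcal J}$, replace $\theta_i$ by $\theta_i-\sigma_i\tau$ for each $i\in\mathcal J$. Condition (3) still holds.

Switching $\sigma_i$ on raises each $\gamma_{v,i}$ by an amount in $[b\tau/4,b\tau]$. If $i<2h$, it lowers $\gamma_{v,i+1}$ by the same amount. Each threshold depends on at most one bit, and $b\tau\le\gamma_0\omega/3$. The thresholds therefore keep their order and sweep disjoint intervals, and (5) remains valid.

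Let $\gamma$ lie inside the interval swept by $\gamma_{v,i}$, where $i\in\mathcal J$. Flipping $\sigma_i$ changes $S_\gamma$, whatever the other bits are. It changes only one flip probability, by $O(\tau)$, and that probability is bounded away from 0 and 1 by (3). The divergence is thus $O(\tau^2)=O(1/n)$. By the two-point bound, every learner errs at this $\gamma$ with probability $\Omega(1)$ on average over $\sigma$.

These intervals have total length at least $mhb\tau/8$. Hence
$$R_n^{\rm A}\gtrsim mhb\tau/\gamma_0\gtrsim d\Delta^2\tau\gtrsim\min\{1,d\Delta^2/\sqrt n\}.$$

***(ii) Upper bound.*** The next lemma is also used for Theorem 4.

**Lemma 4.** *There is $\zeta=O(q^3\log^2(nd)/n)$ such that the following holds with probability at least $1-1/n$. Every mutual information $I$ of two nodes, unconditional or conditional on one node, satisfies $|\sqrt{\hat I}-\sqrt I|\le\sqrt\zeta$. In particular, $|\hat I-I|\le2\sqrt{\zeta I}+\zeta$.*

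*Proof.* For a law $\mu$ with at most $q^3$ atoms, the method of types [15, Chapter 11] gives
$$\mathbb P[D_{\rm KL}(\hat\mu\|\mu)>r^2]\le(n+1)^{q^3}e^{-nr^2}.$$
Also $\|\sqrt{\hat\mu}-\sqrt\mu\|_2^2\le D_{\rm KL}(\hat\mu\|\mu)$. By a union bound, with probability at least $1-1/n$ all marginals on at most three nodes satisfy $\|\sqrt{\hat\mu}-\sqrt\mu\|_2\le r$, where $r^2=O(q^3\log(nd)/n)$.

Fix the law $\mu$ of three variables, the third of which may be constant. For $0\le t\le 1$, let $\mu_t=((1-t)\sqrt\mu+t\sqrt{\hat\mu})^2$. This measure has mass at most 1. On its support, put
$$y=\log\frac{\mu_t(x_1,x_2,x_3)\,\mu_t(x_3)}{\mu_t(x_1,x_3)\,\mu_t(x_2,x_3)},\qquad I(t)=\sum\mu_ty,\qquad V=\sum\mu_ty^2.$$
The function $I(t)$ is continuous, with $I(0)=I$ and $I(1)=\hat I$. On $(0,1)$, differentiation gives $I'(t)=\sum\dot\mu_ty$. Hence $|I'(t)|\le2r\sqrt V$ by Cauchy–Schwarz.

We bound $V$ using three facts:

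- $I(t)\ge\sum\mu_t(y-1+e^{-y})$, because $\sum\mu_te^{-y}\le\sum\mu_t$;
- $y^2\le(2+\max\{y,0\})(y-1+e^{-y})$ for every real $y$;
- every atom satisfies $\mu_t\le e^{-y}$.

Let $a=\log(nd)\ge2$ and $\beta=q^3ae^{-a}$. Atoms with $y\le a$ contribute at most $2aI(t)$ to $V$. Every other atom contributes at most $a^2e^{-a}$. So $V\le2a(I(t)+\beta)$, and the derivative of $\sqrt{I(t)+\beta}$ has absolute value at most $r\sqrt{2a}$. We may take $\sqrt\zeta=r\sqrt{2a}+\sqrt\beta$. ∎

For binary data, on the event of Lemma 4, every $\hat I_e$ is within $\varepsilon/2$ of $I_e$, where $\varepsilon=O(\log(nd)/\sqrt n)$. We may assume $\varepsilon<\gamma_0$, since otherwise the bound is trivial.

Suppose that the output $\hat T$ of **ASYNC-ALGO** and an optimal tree $T_\gamma$ have different costs. Take $e\in\hat T$ and $f\in T_\gamma$ from Lemma 1(ii). Empirical optimality gives $\hat I_e-2\gamma c_e\ge\hat I_f-2\gamma c_f$. So $T_\gamma-f+e$ is within $\varepsilon$ of the optimum and has a different cost. By Lemma 2, $\gamma$ is within $\varepsilon$ of one of at most $d\Delta$ breakpoints. The error probability is at most $1/n+2\varepsilon d\Delta/\gamma_0$. ∎

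### A.4 Proof of Theorem 4

***(i) Lower bound.*** We use the distributions $P_\eta$ from Step 3 of Appendix A.2, with $\eta\in[U^{-2}/2,U^{-2}]$.

**Step 1: Location of the breakpoints.** If $\ell c=\ell'c'$ and $c'<c$, then (7) gives
$$\Lambda_\eta(\ell',c')-\Lambda_\eta(\ell,c)\ge\eta\log(c/c')-2U^{-4}>0.$$
Optimal trees with product $s$ therefore use the factorization $(\ell_s,c_s)$ with the largest $c$, which does not depend on $\eta$.

Let $s<s'$ be consecutive elements of $\mathcal S$. By Lemma 3 and the monotonicity of $S_\gamma$, the breakpoint between them lies in $(\gamma_{s'},\gamma_s)$ and equals
$$\frac{A\big(\Lambda_\eta(\ell_s,c_s)-\Lambda_\eta(\ell_{s'},c_{s'})\big)}{4(s'-s)}.\tag{10}$$

**Step 2: Consecutive products have distant factors.** Let $M=|\mathcal S|$ and $W=\lceil4U/M\rceil$. By (8), $W\lesssim E(k)$, so $W<k$. At most $M/8$ consecutive pairs have $s'-s>W$. Every other consecutive pair has $\ell_s\ne\ell_{s'}$, since equal factors would give $s'-s\ge2k$.

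Fix $\ell,\ell'$ with greatest common divisor $u$, and count the solutions of $1\le\ell'c'-\ell c\le W$. The difference takes at most $W/u$ values, and each value determines $c$ modulo $\ell'/u$. So there are at most $W(1+mh/(2k))$ solutions.

Summing over $0<|\ell-\ell'|<\xi k$, and using $k\le mh\le U/k$, gives $O(\xi WU)=O(\xi W^2M)$ solutions. Take $\xi$ to be a small constant times $W^{-2}$. Then at least $M/2$ consecutive pairs are *good*, meaning that
$$s'-s\le W\qquad\text{and}\qquad|\ell_s-\ell_{s'}|\ge\max\{1,\xi k\}.$$
For a good pair, (7) and $U\ge3k(d-1)$ give
$$|\psi(c_s)-\psi(c_{s'})|\ge\frac{|\ell_s-\ell_{s'}|}{3k}-\frac{2W}U-U^{-4}\ge\frac{|\ell_s-\ell_{s'}|}{4k}\ge\frac\xi4.$$

**Step 3: Two hypotheses.** Compare $P_\eta$ and $P_{\eta+\tau}$, where
$$\eta=U^{-2}/2,\qquad\tau=\min\{U^{-2}/2,(np)^{-1/2}\}.$$
They differ only in the law of $J$. Bounding KL divergence by $\chi^2$ divergence,
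$$D_{\rm KL}(P_{\eta+\tau}\|P_\eta)\le p\tau^2+8p^2\tau^2\le2/n.$$

For each good pair, the breakpoint (10) moves by at least $A\tau\xi/(16W)$. The swept intervals are disjoint, and inside them the two hypotheses have different operating points. The two-point bound gives
$$R_n^{\rm S}\gtrsim\frac{MA\tau\xi}{\gamma_0W}\gtrsim\frac{U^2\tau}{W^4}.$$
By (9), $U^4/p\gtrsim dU^3/\gamma_0\asymp n_0$. Thus $U^2\tau\gtrsim\min\{1,\sqrt{n_0/n}\}$, which proves the lower bound.

An optimal tree with leg depth $\ell$ contains exactly $\nu(\ell-2k)$ of the edges $y_tz_t$. Inside the swept interval of a good pair, this count differs between the hypotheses by at least $\nu\xi k\gtrsim d/E(D_0)^2$. Any output differs in at least half that many edges from all optimal trees of one hypothesis. The same two-point argument therefore proves the last assertion of the theorem.

***(ii) Upper bound.*** Put $N=D_0d\Delta$.

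**Step 1: Size of the optimum.** If $D_0=d$, then $T^*$ has zero loss and cost at most $N$.

Otherwise let $j=\lceil D_0\rceil$ and root $T^*$ anywhere. Some residue class of depths modulo $j$ contains at most $d/j$ non-root nodes. Reattach these nodes to the root. The new tree has diameter at most $2j$, cost at most $4N$, and loss at most $(d/D_0)\log q=\gamma_0N\log q$.

In both cases, $\min_TF_\gamma(T)\le B:=25\gamma_0N\log q$ for all $\gamma\le2\gamma_0$. Optimal costs at $\gamma_0/2$ are therefore at most $B/\gamma_0$. So there are at most $B/\gamma_0$ breakpoints in $[\gamma_0/2,\infty)$.

**Step 2: Estimating the loss.** Consider a swap of $f=u'v'$ for $e=uv$, with the nodes in the order $u,u',v',v$ along the $T^*$-path. For any distribution, the chain rule gives
$$I_f-I_e=I(u';v'\mid u)+I(u;v'\mid v)-I(u;v'\mid u')-I(u;v\mid v').$$
Under $P$ the last two terms vanish. On the event of Lemma 4, the empirical value of $I_f-I_e$ is therefore in error by at most $3\sqrt{\zeta(I_f-I_e)}+4\zeta$.

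Let $\hat L(T)=\sum_{f\in T^*}\hat I_f-\sum_{e\in T}\hat I_e$. By (1) and Cauchy–Schwarz, every tree satisfies
$$|\hat L(T)-L(T)|\le3\sqrt{d\zeta L(T)}+4d\zeta.\tag{11}$$

**Step 3: Error probability.** Put $\varepsilon=28\sqrt{d\zeta B}$. We show that the error probability is at most $1/n+2\varepsilon B/\gamma_0^2$. Since $B\ge\gamma_0$, this is trivial unless $d\zeta\le B$ and $\varepsilon\le\gamma_0/2$, which we now assume.

The empirical minimizer $\hat T$ minimizes $\hat L+2\gamma S$. Comparing it with an optimal tree $T_\gamma$ and using (11) gives $\hat L(\hat T)\le8B$. A second use of (11) gives $L(\hat T)\le30B$. Applying (11) to both trees now yields $F_\gamma(\hat T)\le F_\gamma(T_\gamma)+\varepsilon$.

By Lemma 2, $\hat T$ has the right cost unless $\gamma$ is within $\varepsilon$ of a breakpoint. Step 1 then gives the claimed bound. Finally,
$$\frac{\varepsilon B}{\gamma_0^2}\lesssim\sqrt{\frac{d\zeta N^3\log^3q}{\gamma_0}}\lesssim(q\log q)^{3/2}\log(nd)\sqrt{\frac{n_0}n}.\qquad∎$$
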